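# Second-Degree SSOR Is Optimal up to a Constant Factor under Young's Condition, for Limited Storage and a Prescribed Reading Order

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper is concerned with the least amount of work needed to solve

$$Au=b,\qquad A=I-L-U,\tag{1.1}$$

where $L$ is a real strictly lower triangular $N\times N$ matrix and $U=L^T$. We write $S(G)$ for the spectral radius of $G$. For $0<\mu<1$ and $1\le\tau\le2$, let $\mathscr Y(\mu,\tau)$ be the class of matrices for which

$$S(L+U)\le\mu,\qquad S(LU)\le\tau^2/4.\tag{1.2}$$

These matrices are positive definite. With $\bar u=A^{-1}b$ and $\|v\|_A^2=(v,Av)$, we call $\hat u$ an *$\epsilon$-solution* if $\|\hat u-\bar u\|_A\le\epsilon\|\bar u\|_A$.

The case $\tau=1$ is the hypothesis of Young [1, Theorem 3.1], who later treated general $\tau$ [2]. His second-degree method based on symmetric successive overrelaxation (SSOR) finds an $\epsilon$-solution in $O(\sqrt K\log(1/\epsilon))$ steps, where

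$$K=\frac12\Bigl(1+\frac{D}{1-\mu}\Bigr),\qquad D=\sqrt{1-2\mu+\tau^2}.\tag{1.3}$$

For $\tau=1$, the number $\sqrt K$ has order $(1-\mu)^{-1/4}$. Successive overrelaxation (SOR) and the accelerated Jacobi method give $(1-\mu)^{-1/2}$. We ask whether some other use of the entries of $A$ could lower the exponent again.

To state the question, fix $b$ and a *pattern* of $\nu$ positions outside which $L$ vanishes. A *method with storage $s$* has at most $2^s$ states, a fixed initial state, and a prescribed list of $T$ positions, in any order and with any repetitions. At each step it reads the entry at the next position. The new state is an arbitrary function of that entry, the old state, and the step number. The answer is an arbitrary function of the last state. (All functions in this paper are Borel measurable.) The *work* is $T/\nu$, and arithmetic is free. The method need not be linear. It may use blocks, partial sweeps, a new ordering in every sweep, or any preconditioner that it can build and hold in its storage.

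Let $w^*(\epsilon)$ be the infimum of the numbers $w$ with the following property: for all large $N$, all patterns and all $b$, some method with work at most $w$ and storage $o(N^2)$ gives an $\epsilon$-solution for every matrix in $\mathscr Y(\mu,\tau)$ having that pattern. Some limit on storage is needed, since otherwise each entry would be read only once.

Our main result is that there are positive absolute constants $C_1,C_2$ and $\mu_0<1$ such that

$$C_1\sqrt K\log(1/\epsilon)\le w^*(\epsilon)\le C_2\sqrt K\log(1/\epsilon)\tag{1.4}$$

for $\mu_0\le\mu<1$, $1\le\tau\le2$ and $0<\epsilon\le1-\mu$. Young's bound therefore has the right dependence on both quantities in (1.2). For $\tau=1$ and $\mu$ sufficiently near one, the work per digit as $\epsilon\to0$ cannot be reduced below his bound by a factor of seven. The lower bound also holds for randomized methods, and for methods which choose their order during the computation from among $e^{o(N)}$ possibilities.

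We then show that the reversal of direction in the SSOR method is essential. Suppose that a method with storage $o(N^2)$ always takes the equations from first to last. Then, even on $\mathscr Y(\mu,1)$, it cannot guarantee a better convergence factor per sweep than the spectral radius $\omega_b-1$ of optimum SOR [3].

These results have three restrictions. First, $\mu,\tau,\epsilon$ are fixed while $N\to\infty$, and the required $N$ is very large. Second, our examples contain dense blocks. They show what follows from (1.2), and say nothing about special methods for the five-point equations. Third, methods which choose every single entry or row adaptively, as Southwell's does, are not covered.

The closest earlier bounds count matrix-vector products. For positive definite matrices with condition number $\kappa$, order $\sqrt\kappa\log(1/\epsilon)$ products are necessary. This is due to Nemirovsky and Yudin [4] for deterministic methods. For randomized methods see Dereziński, Epperly and Meyer [5], who sharpened a bound of Braverman *et al.* [6], and also Shamir [7]. Such bounds do not apply to SSOR, since a triangular substitution is not a product with $A$. Lee and Sidford [8] treat coordinate methods under a span assumption. Arjevani and Shamir [9] treat distributed methods, under a span assumption for many rounds and without it for one round. Storage bounds for one pass over the data are given by Clarkson and Woodruff [10].

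Several ideas in the proof come from elsewhere. The induction in Section 3 follows the plan used for pointer chasing by Nisan and Wigderson [11], and its use of many nearly orthogonal vectors is related to the argument of Marsden *et al.* [12]. Classifying inputs by the periods in which they are read is standard for branching programs [13]. Beame, Liew and Pătraşcu [14] use bounded-round communication to treat prescribed reading orders for the median. The connection between path sums and Chebyshev polynomials is familiar in random matrix theory [15].

## 2. THE SECOND-DEGREE SSOR METHOD

We begin by putting Young's estimates [1, 2] in the form that we need. The SSOR matrix is

$$\mathscr S_\omega=I-\omega(2-\omega)(I-\omega U)^{-1}(I-\omega L)^{-1}A.$$

Take $\omega=2/(1+D)$. For a unit vector $v$ with $\xi=(v,(L+U)v)$,

$$1\le\frac{\|(I-\omega U)v\|^2}{\omega(2-\omega)(v,Av)}\le\frac{1-\omega\xi+\omega^2\tau^2/4}{\omega(2-\omega)(1-\xi)}\le K.\tag{2.1}$$

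The first inequality holds because the numerator exceeds the denominator by $\|((1-\omega)I+\omega U)v\|^2$. The last holds because the fraction increases with $\xi$ and equals $K$ at $\xi=\mu$.

Thus $\mathscr S_\omega$, which is self-adjoint in the $A$ inner product, has its eigenvalues in $[0,1-1/K]$. By [1, (2.18)], the second-degree method started from $u^{(0)}=0$ satisfies

$$\frac{\|u^{(j)}-\bar u\|_A}{\|\bar u\|_A}\le\Bigl(1+\frac{2j\sqrt K}{K+1}\Bigr)\Bigl(\frac{\sqrt K-1}{\sqrt K+1}\Bigr)^j\le\Bigl(1+\frac{2j}{\sqrt K}\Bigr)e^{-2j/\sqrt K}.\tag{2.2}$$

Following Eisenstat [16], we run the recurrence in the variable $z=(I-\omega U)u$ and use the identity

$$\omega(I-\omega L)^{-1}(b-Au)=(I-\omega L)^{-1}\bigl(\omega b-z+(2-\omega)u\bigr)-u.$$

Then $j$ steps take $2j$ triangular substitutions, so the work is $2j$.

Normalize $\|b\|=1$. Since $\|(I-\omega L)^{-1}\|\le2/(2-\omega)$, all intermediate numbers are bounded independently of $N$ for fixed $j,\mu,\tau$. Rounding them to multiples of $N^{-3}$ changes the answer by $o(1)$. Storage $O(N\log N)$ is therefore enough. This proves the upper bound in (1.4), and also

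$$\limsup_{\epsilon\to0}\frac{w^*(\epsilon)}{\log(1/\epsilon)}\le\sqrt K.\tag{2.3}$$

## 3. MATRIX FACTORS READ OUT OF ORDER

Let $\xi_1,\dots,\xi_m$ be independent random vectors. Let $Y_j=Y_j(\xi_j)$ be $n\times n$ matrices such that, for some $\gamma>0$,

$$\|Y_j\|\le1,\qquad P\{\operatorname{tr}(M^TY_j)\ge t\}\le\exp\bigl(-\gamma nt^2/\|M\|_F^2\bigr)\tag{3.1}$$

for every fixed $M\ne0$ and $t>0$. Here $\|\cdot\|_F$ is the Frobenius norm. Let $x_0$ be a fixed unit vector, and put $x_i=Y_i\cdots Y_1x_0$.

An *exchange* consists of a fixed sequence of *speakers* $j_1,\dots,j_r$ in $\{0,1,\dots,m\}$ and of $r$ messages, each having at most $2^s$ possible values. Message $t$ is a function of $\xi_{j_t}$ and the earlier messages, where $\xi_0$ is a constant.

LEMMA 3.1. *Given $m,r,\gamma$ and $\eta>0$, there are $c>0$ and $n_0$ for which the following holds. Suppose that $n\ge n_0$, that $s\le cn^2$, and that $1,2,\dots,m$ is not a subsequence of $j_1,\dots,j_r$. If $v$ is a function of the messages and $\|v\|\le1$, then*

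$$P\{(v,x_m)>\eta\}\le e^{-cn}.$$

*Proof.* Put $t_0=0$. Let $t_i$ be the first $t>t_{i-1}$ with $j_t=i$, or $r+1$ if there is none. Let $\Pi_i$ be the list of messages before time $t_i$. By hypothesis $\Pi_m$ contains all the messages. It is therefore enough to prove the following by induction on $i$.

$(H_i)$ *For each $\eta>0$ there is $c>0$ such that, for large $n$ and $s\le cn^2$, we have $P\{(v,x_i)>\eta\}\le e^{-cn}$ whenever $\|v\|\le1$ and $v$ is a function of $\Pi_i$ and of the $\xi_j$ with $j\ne i$.*

All constants will depend only on $m,r,\gamma,\eta$. For $i=1$ the vector $v$ is independent of $\xi_1$, and (3.1) applies with $M=vx_0^T$.

Assume $(H_i)$, and let $c_1$ be its constant for $\eta/4$. Let $v$ be as in $(H_{i+1})$, and let $\zeta$ be the list of the $\xi_j$ with $j\ne i,i+1$. Speaker $i+1$ is silent at the times $t_i\le t<t_{i+1}$. Hence $v$ is a function of $\zeta$, $\Pi_i$ and $\xi_i$.

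For fixed $\zeta$, an event $\{\Pi_i=\pi\}$ has the form $\{\xi_i\in B',\ \xi_{i+1}\in B\}$, since each message puts a condition on at most one of these two variables. Call $(\zeta,\pi)$ *regular* if

$$\sup_{\|u\|\le1}P\{(u,x_i)>\eta/4\mid\zeta,\pi\}\le e^{-c_1n/2},\qquad P\{\xi_{i+1}\in B\}\ge2^{-rs}e^{-n}.\tag{3.2}$$

The supremum may be taken over a countable dense set, so nearly maximizing vectors can be chosen measurably. By $(H_i)$ its expectation is at most $e^{-c_1n}$. Also $\pi$ has at most $2^{rs}$ values. Therefore $(\zeta,\Pi_i)$ is regular except with probability at most $e^{-c_1n/2}+e^{-n}$.

Fix a regular pair. Conditionally on it, the vectors $v,x_i$ are jointly independent of $\xi_{i+1}$. Put $q=\lfloor c_1n/8\rfloor$. The unit sphere of a subspace $V$ of dimension at most $q$ has a $\frac12$-net of at most $5^q$ points. So the orthogonal projection $P_V$ satisfies

$$P\{\|P_Vx_i\|>\eta/2\mid\zeta,\pi\}\le5^qe^{-c_1n/2}\le e^{-c_1n/4}.\tag{3.3}$$

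For a fixed matrix $Y$, let $F(Y)=P\{(v,Yx_i)>\eta\mid\zeta,\pi\}$. Take $q$ independent copies $v^l,x^l$ of the pair $v,x_i$ under the conditional law. Independently of them, give $Y$ the *unconditional* law of $Y_{i+1}$. Then

$$EF(Y)^q=P\{(v^l,Yx^l)>\eta\text{ for }l=1,\dots,q\}.\tag{3.4}$$

Let $y^l$ be the component of $x^l$ orthogonal to $x^1,\dots,x^{l-1}$, and let $\Gamma$ be the set of $l$ with $\|x^l-y^l\|\le\eta/2$. Applying (3.3) to each copy in turn gives

$$P\{|\Gamma|<q/2\}\le2^qe^{-c_1nq/8}.$$

The matrix $M=\sum_{l\in\Gamma}v^l(y^l)^T$ is independent of $Y$, and $\|M\|_F^2\le|\Gamma|$ because the $y^l$ are orthogonal. On the event in (3.4) we have $\operatorname{tr}(M^TY)\ge|\Gamma|\eta/2$. By (3.1),

$$EF(Y)^q\le2^qe^{-c_1nq/8}+e^{-\gamma\eta^2nq/8}\le(3e^{-c_2n})^q,$$

where $c_2=\min(c_1,\gamma\eta^2)/8$. Hölder's inequality and (3.2) now give

$$P\{(v,x_{i+1})>\eta\mid\zeta,\pi\}\le\Bigl(\frac{EF(Y)^q}{P\{\xi_{i+1}\in B\}}\Bigr)^{1/q}\le3\exp\Bigl(-c_2n+\frac{rs+n}{q}\Bigr).$$

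For large $n$ we have $q\ge c_1n/9$. If $s\le c_1c_2n^2/(18r)$, the right side is $O(e^{-c_2n/2})$. Adding the probability of the irregular pairs, we obtain $(H_{i+1})$ for a sufficiently small $c$. ∎

## 4. PATH SUMS OF A GAUSSIAN MATRIX

Lemma 3.1 alone cannot handle an arbitrary order, because a method may simply read the factors of a given product in sequence. We therefore use a vector which is a sum of many products. No reading order suits more than a small fraction of them.

Let $X$ be an $n\times n$ matrix of independent normal entries with mean $0$ and variance $1/n$. We use three standard facts.

(a) $P\{\|X\|>2+t\}\le e^{-nt^2/2}$ for $t>0$ [17].

(b) If $F$ has Lipschitz constant $\Lambda$ in the Frobenius norm and $P\{F(X)\le t_0\}\ge\frac12$, then $P\{F(X)>t_0+t\}\le\exp(-nt^2/(2\Lambda^2))$ for $t>0$ [18].

(c) If $X'$ is obtained from $X$ by replacing a fixed set of entries by zero, then $P\{\|X'\|>7\}\le e^{-n}$. Indeed, two $\frac14$-nets of the unit sphere give the bound $9^{2n}e^{-49n/8}$.

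Regard

$$W=\begin{pmatrix}0&X^T\\X&0\end{pmatrix}$$

as the weight matrix of the complete bipartite graph whose vertices are the columns and rows of $X$. By a *path* we mean a walk which starts at column $1$ and repeats no vertex. Its weight is the product of the weights of its edges. Let $f_k$ be the vector whose component at a vertex is the total weight of the paths of length $k$ ending there. Thus $f_0=e_1$, and we put $f_{-1}=0$.

Different paths have different edge sets, so their weights are orthogonal random variables. A path of length $k$ has mean square weight $n^{-k}$. In particular $E\|f_k\|^2\le1$.

LEMMA 4.1. *Fix $\theta>0$ and $k\ge0$, and let $y=(2\cosh\theta\,I-W)^{-1}f_0$. Then, in probability as $n\to\infty$,*

$$\|f_k\|\to1,\qquad(y,f_k)\to e^{-(k+1)\theta}.$$

*Proof.* We first show that

$$E\|Wf_k-f_{k+1}-f_{k-1}\|^2=O(1/n).\tag{4.1}$$

For $k=0$ the left side is zero. For $k\ge1$, multiplication by $W$ extends each path by one step. Steps to a new vertex give $f_{k+1}$.

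Steps back to the preceding vertex give the sum defining $f_{k-1}$, with each path ending at $j$ multiplied by $\sum_iW_{ji}^2$, where $i$ runs over the vertices off that path. This multiplier is independent of the weight of the path, and its mean square deviation from $1$ is $O(1/n)$. The resulting errors for different paths are orthogonal, by the symmetry of the signs. Their total mean square is $O(1/n)$.

The remaining steps close a cycle. They give at most $kn^k$ walks, each with $k+1$ distinct edges, and an edge set belongs to at most two of them. Their contribution has mean square at most $2k/n$. This proves (4.1).

We have $(f_0,f_k)=\delta_{0k}$. From (4.1) and $(Wf_j,f_k)=(f_j,Wf_k)$, induction on $j$ gives $(f_j,f_k)\to\delta_{jk}$ in probability for all $j,k\ge0$. Put $\rho=e^{-\theta}$. By (4.1), for fixed $J\ge k$,

$$(2\cosh\theta\,I-W)\sum_{j=0}^J\rho^{j+1}f_j=f_0+\rho^{J+2}f_J-\rho^{J+1}f_{J+1}+o(1)$$

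in probability. By (a), the inverse of the matrix on the left has norm at most $1/(\cosh\theta-1)$ with probability tending to one. Apply this inverse, take the inner product with $f_k$, and let first $n$ and then $J$ tend to infinity. ∎

THEOREM 4.2. *Let an integer $m\ge1$ and numbers $p,\eta>0$ be given. There is $c>0$, and for every large $n$ there is an event $\mathscr G$ determined by $X$ with $P(\mathscr G)\ge\frac34$, for which the following holds. If a method with storage at most $cn^2$ makes at most $pn^2$ readings of entries of $X$ in a prescribed order, and returns a vector $v$ with $\|v\|\le1$, then*

$$P\bigl\{\mathscr G\text{ holds and }(v,f_{2m})>2\sqrt{p^m/m!}+\eta\bigr\}\le e^{-cn}.\tag{4.2}$$

*Proof.* A path of length $2m$ is specified by the positions $(i_1,k_1),\dots,(i_m,k_m)$ of its even-numbered edges. Its weight is

$$\prod_{j=1}^mX_{i_jk_{j-1}}X_{i_jk_j},\qquad k_0=1.$$

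There are $n^{2m}$ lists of $m$ positions. By orthogonality, the part of $f_{2m}$ coming from a fixed set of paths has mean square norm equal to the fraction of all lists which specify paths in that set.

Fix integers $g\ge64m^2/\eta^2$ and $r\ge64m^2p^2/\eta^2$. Divide the rows into $g$ groups of size at most $\lceil n/g\rceil$, and do the same with the columns $2,\dots,n$. Divide the readings into $r$ consecutive periods of length at most $\delta n^2$, where $\delta=\lceil pn^2/r\rceil/n^2$.

Put two positions outside column $1$ in the same *class* if they have the same row group, have the same column group, and are read in exactly the same periods. Let $Z(C)$ be the set of periods in which the class $C$ is read.

Call a list $\mathbf C=(C_1,\dots,C_m)$ of classes *separated* if its row groups are distinct and its column groups are distinct. There are at most $H=(2^rg^2)^m$ such lists. For a separated list, every choice of $(i_j,k_j)\in C_j$ specifies a path. These paths contribute to $f_{2m}$ the vector

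$$x_{\mathbf C}=X_m^TQ_m\cdots X_1^TQ_1e_1.\tag{4.3}$$

Here $X_j$ is the restriction of $X$ to $C_j$. The matrix $Q_j$ is the restriction of $X$ to the block formed by the row group of $C_j$ and the column group of $C_{j-1}$; for $j=1$ we use column $1$ alone. Since $f_{2m}$ is supported on the column vertices, we ignore the other components of $v$.

Call a separated list *easy* if two of the sets $Z(C_j)$ meet, or if there are periods $t_1<\dots<t_m$ with $t_j\in Z(C_j)$. Otherwise call it *hard*. Write

$$f_{2m}=f'+f''+f''',$$

where $f''$ and $f'''$ are the sums of (4.3) over the easy and the hard lists. Let $\mathscr K$ be the set of matrices whose restrictions to all the classes, and to all the blocks just described, have norm at most $7$. By (c), $P\{X\notin\mathscr K\}=O(e^{-n})$.

The paths in $f'$ meet some group twice. Hence $E\|f'\|^2\le m^2/g\le\eta^2/64$ for large $n$. We take

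$$\mathscr G=\{\|f'\|\le\eta/4\}.\tag{4.4}$$

This event has probability at least $\frac34$ and does not depend on the method.

Next consider $f''$. At most a fraction $\delta$ of the positions is read in any one period. Counting lists of positions, we find for large $n$ that

$$E\|f''\|^2\le\binom m2r\delta^2+\binom rm\delta^m\le\frac{\eta^2}{64}+\frac{p^m}{m!}.$$

Thus $\|f''\|\le2\sqrt{p^m/m!}+\eta/4$ with probability at least $\frac34$. By (4.3), the function $\|f''\|$ has Lipschitz constant at most $2m\,7^{2m}H$ on $\mathscr K$. Extend it from $\mathscr K$ to all matrices with the same constant, and apply (b). Outside an event of probability exponentially small in $n$, we obtain

$$\|f''\|\le2\sqrt{p^m/m!}+\eta/2.\tag{4.5}$$

Finally, fix a hard list, and condition on all entries outside $C_1\cup\dots\cup C_m$. This fixes every $Q_j$: its block shares rows with none of these classes except $C_j$, and shares no column with $C_j$. We may suppose that all $\|Q_j\|\le7$, since otherwise $X\notin\mathscr K$.

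Let $\xi_j$ consist of the entries in $C_j$. Put $Y_j=X_j^TQ_j/49$ if $\|X_j\|\le7$, and $Y_j=0$ otherwise. The variable $\operatorname{tr}(M^TX_j^TQ_j)/49$ is centered normal with variance at most $\|M\|_F^2/n$. So (3.1) holds with $\gamma=\frac12$. On $\mathscr K$ we have $x_{\mathbf C}=49^mY_m\cdots Y_1e_1$.

Because the $Z(C_j)$ are disjoint, each period involves at most one $\xi_j$. The states at the ends of the periods are therefore the messages of an exchange. Because the list is hard, $1,\dots,m$ is not a subsequence of the speakers. By Lemma 3.1, the event that $X\in\mathscr K$ and $(v,x_{\mathbf C})>\eta/(4H)$ has exponentially small probability. Summing over the hard lists, we get

$$(v,f''')\le\eta/4\tag{4.6}$$

outside an event of exponentially small probability. All constants depend only on $m,p,\eta$. Together, (4.4), (4.5) and (4.6) give (4.2). ∎

## 5. THE LOWER BOUND FOR AN ARBITRARY READING ORDER

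We now place $X$ in the middle of a block tridiagonal matrix whose length is chosen to meet (1.2). Let $\ell$ be the least positive integer with $\tau\cos(\pi/(2\ell+1))\ge\mu$, and put

$$\theta=\sqrt{(2\ell+1)(1-\mu)/\mu}.\tag{5.1}$$

THEOREM 5.1. *Let $0<\mu<1$, $1\le\tau\le2$ and $\epsilon>0$, and let $m\ge1$ be an integer such that*

$$8\epsilon\le\sqrt{1-\mu}\;e^{-(2m+1)\theta}.\tag{5.2}$$

*There is $c>0$ such that, for every large multiple $N$ of $2\ell$, there are a pattern, a vector $b$, and a probability distribution on the matrices of $\mathscr Y(\mu,\tau)$ with that pattern, for which the following holds. Every method with a prescribed reading order, storage at most $cN^2$, and work at most*

$$w_0=(m/e)\,\epsilon^{2/m}\tag{5.3}$$

*returns an $\epsilon$-solution with probability at most $e^{-cN}$.*

*Proof.* Put $\varphi=\pi/(2\ell+1)$ and $a=\mu/\cos\varphi$, so that $\mu<a\le\tau$. Let $T_k$ be the $k\times k$ tridiagonal matrix with $1$ on the diagonal and $-a/2$ beside it. The least eigenvalue of $T_{2\ell}$ is $1-\mu$. It has the eigenvector $t_j=\sin j\varphi/\sin\ell\varphi$, which is symmetric about its middle and satisfies

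$$t_\ell=t_{\ell+1}=1,\qquad\sum_{j=1}^{2\ell}t_j^2=\frac{2\ell+1}{1+\cos\varphi}.$$

Let $\sigma>0$ be the minimum of $(x,T_\ell x)$ subject to $x_\ell=1$. Using the first half of $t$ as a trial vector gives $2\sigma-a\le(t,T_{2\ell}t)$. Hence

$$\frac{2\sigma}{a}\le1+\frac{(2\ell+1)(1-\mu)}{a+\mu}\le1+\frac{\theta^2}{2}<\cosh\theta.$$

It follows that $d=(a/\sigma)\cosh\theta$ is greater than $2$.

Let $N=2\ell n$, and divide the unknowns into $2\ell$ consecutive levels of size $n$. Let the only nonzero blocks of $L$ be

$$L_{j+1,j}=\frac a2I\quad(j\ne\ell),\qquad L_{\ell+1,\ell}=\frac a{2d}X.\tag{5.4}$$

The pattern has $\nu=n^2+(2\ell-2)n$ positions. If $\|X\|\le d$, then $S(LU)=\|L\|^2\le\tau^2/4$, and

$$|(u,(L+U)u)|\le a\sum_j\|u_j\|\,\|u_{j+1}\|\le a\cos\varphi\,\|u\|^2=\mu\|u\|^2.$$

So in that case $A\in\mathscr Y(\mu,\tau)$.

Eliminating all levels except $\ell$ and $\ell+1$ leaves the matrix

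$$\sigma I-\frac a{2d}W=\frac a{2d}(2\cosh\theta\,I-W).$$

Take $b=(a/2d)f_0$ on these two levels and zero elsewhere. The part of $\bar u$ on the two levels is then the vector $y$ of Lemma 4.1, and $\|\bar u\|_A^2=(a/2d)(y,f_0)$.

Since $m!>(m/e)^m$, we can choose $p>w_0$ and $\eta>0$ such that

$$2\sqrt{p^m/m!}+\eta<2\epsilon.\tag{5.5}$$

Let $\mathscr G'$ be the event that $\mathscr G$ of Theorem 4.2 holds and that

$$\|X\|\le d,\qquad(y,f_0)\le1,\qquad\|f_{2m}\|\le2,\qquad(y,f_{2m})\ge\tfrac34e^{-(2m+1)\theta}.$$

By (a) and Lemma 4.1, $P(\mathscr G')\ge\frac12$ for large $n$. Our distribution is the law of $A$ conditioned on $\mathscr G'$.

For large $n$, a method with work at most $w_0$ makes at most $pn^2$ readings of entries of $X$. Let $\hat y$ be the part of its answer on the two middle levels. Put $v=\frac12\sqrt{1-\mu}\,\hat y$ if this vector has norm at most one, and $v=0$ otherwise.

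Suppose that $\mathscr G'$ holds and that the answer is an $\epsilon$-solution. Since $\|\bar u\|_A\le1$ and the eigenvalues of $A$ are at least $1-\mu$,

$$\sqrt{1-\mu}\,\|\hat y-y\|\le\epsilon,\qquad\sqrt{1-\mu}\,\|\hat y\|\le1+\epsilon\le2.$$

By (5.2) we then have $(v,f_{2m})\ge\frac12(6\epsilon-2\epsilon)=2\epsilon$. Let $c'$ be the constant of Theorem 4.2. By (4.2) and (5.5), a method with storage at most $c'n^2$ succeeds with conditional probability at most $2e^{-c'n}$. Since $N=2\ell n$, the theorem follows. ∎

COROLLARY 5.2. *The bounds* (1.4) *hold in the stated range. Moreover, for $\tau=1$,*

$$\limsup_{\mu\to1}\ \limsup_{\epsilon\to0}\ \frac{\sqrt K\log(1/\epsilon)}{w^*(\epsilon)}\le e\sqrt{2\pi}<7.\tag{5.6}$$

*Proof.* Let $\psi=\arccos(\mu/\tau)$. Then $2\ell+1<\pi/\psi+2$ and $\psi\ge\sqrt{2(1-\mu)}$. Hence $\theta\to0$ as $\mu\to1$, uniformly in $\tau$. Since $D^2=(1-\mu)^2+\mu^2\tan^2\psi$, we have

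$$\theta^2K=\frac{(2\ell+1)(D+1-\mu)}{2\mu}\le\Bigl(\frac\pi2+\psi\Bigr)\frac{\tan\psi}{\psi}+\theta^2.\tag{5.7}$$

The right side is less than $5$ for $\mu$ near one and $1\le\tau\le2$. For $\tau=1$ it tends to $\pi/2$.

Take the largest $m$ allowed by (5.2). If $\epsilon\le1-\mu$, then

$$(2m+3)\theta>\tfrac12\log(1/\epsilon)-\log8.$$

For $\mu$ near one this gives $m\ge\log(1/\epsilon)/(5\theta)$, and so $\epsilon^{2/m}\ge e^{-10\theta}$. Since $w^*(\epsilon)\ge w_0$, the lower bound in (1.4) follows from (5.3) and (5.7).

For fixed $\mu$ and $\epsilon\to0$ we have $m\sim\log(1/\epsilon)/(2\theta)$. Therefore

$$\liminf_{\epsilon\to0}\frac{w^*(\epsilon)}{\log(1/\epsilon)}\ge\frac{e^{-4\theta}}{2e\theta},\tag{5.8}$$

and (5.6) follows from (5.7). ∎

The exponential bound in Theorem 5.1 allows the method some freedom to choose its order as it goes.

COROLLARY 5.3. *Keep the storage and work limits of Theorem* 5.1*, but let each position read depend on the current state. If at most $e^{cN/2}$ different reading orders can occur, the probability of success is at most $e^{-cN/2}$. The same holds for a random choice among such methods, made independently of $A$.*

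*Proof.* For each possible order, consider the method which has that order prescribed and uses the same transition and output functions. It gives the same answer as the original method whenever the latter follows that order. Apply Theorem 5.1 and sum over the orders. The last assertion follows by averaging. ∎

For example, divide the pattern in any way into $B$ parts of nearly equal size, and let the method decide freely which part to read next. At most $(B+1)^{2w_0B}$ orders occur, so the corollary applies if $B=o(N/\log N)$.

To illustrate the constants, take $\tau=1$ and $\mu=0.9999$. Then $\ell=111$, $\theta\doteq0.149$ and $\sqrt K\doteq8.44$. By (2.3) and (5.8), the least work per decimal digit lies asymptotically between $1.5$ and $19.5$. Young's method stays within the larger figure.

## 6. METHODS USING ONLY FORWARD SWEEPS

In a *forward sweep*, a method is shown the complete rows $1,2,\dots,N$ of $A$ in that order, and changes its state after each row. Let $\omega_b=2/(1+\sqrt{1-\mu^2})$.

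THEOREM 6.1. *Let $0<\mu<1$ and let $p\ge1$ be an integer. There is $c>0$ such that, for every large multiple $N$ of $2p+2$, there are a vector $b$ and a distribution on consistently ordered matrices in $\mathscr Y(\mu,1)$ for which the following holds. The answer $\hat u$ of any method with storage at most $cN^2$ which makes $p$ forward sweeps satisfies*

$$\|\hat u-\bar u\|_A>(1-\mu)(\omega_b-1)^{p+1}\|\bar u\|_A\tag{6.1}$$

*with probability at least $1-e^{-cN}$.*

*Proof.* We encode a product of orthogonal matrices in $A^{-1}$, in the manner of [19]. Put $m=p+1$ and $N=2mn$. Let $Y_1,\dots,Y_m$ be independent and uniformly distributed on $SO(n)$. On this group a function with Lipschitz constant $\Lambda$ in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24\Lambda^2))$ [20, Theorem 5.17]. Thus (3.1) holds with $\gamma=1/48$ for $n\ge4$.

Put $O_{2i-1}=Y_i$ and $O_{2i}=I$. Divide the unknowns into $2m$ levels of size $n$, labeled $2m-1,\dots,1,0$ from first to last. Let $A$ be block tridiagonal, with

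$$A_{jj}=I,\qquad A_{j,j-1}=A_{j-1,j}^T=-\tfrac\mu2O_j.$$

Then $A$ is consistently ordered and $\|L\|=\mu/2$, so $A\in\mathscr Y(\mu,1)$. Let $b$ be a unit vector $x_0$ on level $0$ and zero elsewhere.

Define $\vartheta>0$ by $\cosh\vartheta=1/\mu$, so that $e^{-2\vartheta}=\omega_b-1$. Substitution shows that

$$\bar u_j=t_jO_j\cdots O_1x_0,\qquad t_j=t_0\frac{\sinh(2m-j)\vartheta}{\sinh2m\vartheta}.$$

Here $t_0=(b,A^{-1}b)=\|\bar u\|_A^2$, and $t_0\ge1/(b,Ab)=1$. In particular $\bar u_{2m-1}=t_{2m-1}x_m$, in the notation of Section 3.

The only random matrix in the rows of levels $2i-1$ and $2i-2$ is $Y_i$. The states reached after these pairs of levels therefore form an exchange whose speakers are $m,m-1,\dots,1$, repeated $m-1$ times. This sequence does not contain $1,\dots,m$ as a subsequence.

Let $v$ be the unit vector in the direction of $\hat u_{2m-1}$, or zero if that block vanishes. By Lemma 3.1, $(v,x_m)\le\frac12$ except with exponentially small probability. When this holds,

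$$\|\hat u-\bar u\|>\tfrac12t_{2m-1}\ge t_0\sinh\vartheta\;e^{-2m\vartheta}.$$

Since $t_0\ge\|\bar u\|_A$, $\sinh\vartheta\ge\sqrt{1-\mu}$ and $\|\cdot\|_A\ge\sqrt{1-\mu}\,\|\cdot\|$, we obtain (6.1). ∎

The factor $\omega_b-1$ is sharp for consistently ordered matrices. After a red-black permutation such a matrix has off-diagonal blocks $-F$ and $-F^T$. A product $F^TFx$ can be accumulated row by row in one sweep, whatever the order of the rows. The eigenvalues of $F^TF$ lie in $[0,\mu^2]$, so the second-degree method of [1] for the reduced system has convergence factor $\omega_b-1$.

Forward sweeps thus need order $(1-\mu)^{-1/2}$ sweeps per digit on $\mathscr Y(\mu,1)$, or about $81$ in the example of Section 5. With storage $o(N^2)$, reversing direction lowers the exponent from $\frac12$ to $\frac14$, and by Theorem 5.1 no other prescribed order lowers it further.
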